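# Diagonal Bundle Method with Metric Updates at Every Null Step: A Sharp Condition for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for variable metric bundle methods with aggregation usually stop the metric from growing during consecutive null steps. We determine how much change can be allowed when the eigenvalues of the metrics lie in a fixed interval. Let $H$ be the supremum of the number of consecutive null steps over which the logarithmic changes of the metric add up to at most one. We modify the splitting metrics diagonal bundle method of Karmitsa, Gaudioso and Joki. If $H=\infty$, then every accumulation point at which the locally Lipschitz objective satisfies a one-sided semismoothness inequality is stationary. If $H<\infty$ and the objective is semismooth with bounded level sets, then the stopping parameter falls to $O(1/H)$. Both statements are sharp. When $H<\infty$, adversarial diagonal metrics can keep any bundle method that stores $M$ subgradients at a nonstationary point of a convex polyhedral function, with stopping parameter of order at least $1/H$, in dimension $O(H\log 2M)$. We also give a least squares update that is never skipped and always has $H=\infty$, and we show that the original convergence theorem needs a correction.

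**Keywords:** Nondifferentiable optimization; nonconvex problems; bundle methods; variable metric updates; subgradient aggregation; lower bounds

**AMS Subject Classification:** 65K05; 90C06; 90C26; 90C53

## 1. Introduction

Large problems of nonsmooth optimization call for methods that store only a few subgradients. In this paper, we study such methods for the problem

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}
$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous. At each point we have the value of $f$ and one subgradient.

The variable metric bundle method [22], the limited memory bundle method [11] and the diagonal bundle method [14] compress their information into an aggregate subgradient $\tilde\xi$ and search along $-D\tilde\xi$. Karmitsa, Gaudioso and Joki [15] introduced the *splitting metrics diagonal bundle method* (SMDB), in which $D$ depends on whether $f$ has just behaved in a convex or a concave way. Their main result [15, Theorem 4.8] asserts that all accumulation points are stationary if $f$ is semismooth and has bounded level sets.

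These methods restrict the metric at null steps, although null steps are where information about kinks is collected. The SMDB skips its convex update after the first null step, and [11, 22] eventually forbid any increase of the quadratic form at the aggregate. Proximal bundle methods with aggregation similarly make the proximal parameter eventually monotone [4, 8, 16], or fix the second order term between serious steps [19]. A standard relaxation for variable metric iterations is to allow summable increases [3]. We know of no weaker sufficient condition for bundles of fixed size, and of no necessary one.

Here we give a condition that is both necessary and sufficient. All metrics have eigenvalues in $[\mu_{\min},\mu_{\max}]$. We measure their changes at null steps by a number $H\in\{1,2,\dots,\infty\}$, the *horizon*, defined in (2) below. Our results are the following.

1. If $H=\infty$, then every accumulation point of Algorithm 3.1 at which $f$ is one-sidedly semismooth is stationary (Theorem 4.6). This allows changes that tend to zero arbitrarily slowly. It also allows unrestricted changes outside a set of null steps of density zero. Neither bounded level sets nor semismoothness at other points is needed.

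2. If $H<\infty$ and $f$ is semismooth with bounded level sets, then the stopping parameter falls to $O(\mu_{\max}L^2/H)$, where $L$ bounds the subgradients (Theorem 4.6).

3. If $\mu_{\min}<\mu_{\max}$ and $H<\infty$, then in large dimensions convergence can fail for every bundle method that stores $e^{o(n)}$ subgradients, even on convex polyhedral functions (Theorem 5.3). The bound in item 2 is attained up to a constant when $H\ge\mu_{\max}/\mu_{\min}\ge2$. The metrics in this result are chosen adversarially.

4. A cumulative form of the least squares update of [15] always has $H=\infty$, with no skipping or damping (Proposition 4.7).

The algorithm of [15] has to be modified for these results, because its concave direction can make it stall at a nonstationary point of a smooth function (Example 5.1). We keep one aggregate for each metric, in the spirit of the two bundles of [9]. We also replace the bisection line search [10, 22] by halving the step size. Convergence with such simple step control is known for lower-$C^1$ and upper-$C^1$ functions [5, 19]. Our argument expands $f$ at the accumulation point, an idea familiar from Norkin's generalized differentiable functions [20].

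We do not bound the total number of evaluations. For general nonconvex Lipschitz functions, deterministic methods need exponentially many [6, 17]. The obstruction found here is of a different kind, since it concerns convex functions and comes from the metrics.

Section 2 fixes the notation. Section 3 describes the method, and Section 4 proves its convergence. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and $\partial f(x)$ for the Clarke subdifferential [2]. The mapping $\partial f$ is locally bounded and upper semicontinuous, and its values are convex and compact. A point $x$ is *stationary* if $0\in\partial f(x)$. For $r>0$, we put

$$\partial_rf(x)=\operatorname{conv}\bigcup_{\|y-x\|\le r}\partial f(y).$$

We call $f$ *one-sidedly semismooth at* $\bar x$ if

$$
\limsup_{y\to\bar x,\ \xi\in\partial f(y)}\frac{f(y)-f(\bar x)-\xi^\top(y-\bar x)}{\|y-\bar x\|}\le0.\tag{1}
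$$

Convex functions satisfy (1) by the subgradient inequality. If $f$ is semismooth at $\bar x$ in the sense of Mifflin, then the quotient in (1) tends to zero [21]. We use the word semismooth in that sense. Unlike the line search hypothesis of [22], condition (1) concerns a single point, but it is uniform in the direction.

Fix $0<\mu_{\min}\le\mu_{\max}$ and put $\kappa=\mu_{\max}/\mu_{\min}$. Let $\mathcal D$ be the set of symmetric matrices with eigenvalues in $[\mu_{\min},\mu_{\max}]$.

The *horizon* of a sequence $v=(v_1,v_2,\dots)$ of nonnegative numbers is

$$
H(v)=\sup\{\,T\ge1\mid v_{j+1}+\dots+v_{j+T-1}\le1\text{ for some }j\ge0\,\}.\tag{2}
$$

A positive constant sequence $v_j=\zeta$ has horizon $\lfloor1/\zeta\rfloor+1$. The horizon is infinite if $v_j\to0$, or if $v$ vanishes on arbitrarily long intervals. If $H=H(v)$ is finite, then any $H$ consecutive terms add up to more than one.

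## 3. Diagonal Bundle Method with Split Aggregates

We first describe the components of the method and then state the algorithm.

**Linearization error.** For an auxiliary point $y$ with subgradient $\xi$, the linearization error and the locality measure are

$$
\alpha=f(x_k)-f(y)+\xi^\top(y-x_k),\qquad \beta=\max\{|\alpha|,\ \gamma\|y-x_k\|^2\},\tag{3}
$$

where $\gamma>0$.

**Splitting and aggregation.** Let $\mathcal C$ be a finite set of *labels*. The main example is $\mathcal C=\{+,-\}$, for convex and concave behaviour. Each label $c$ has a matrix $D^c\in\mathcal D$ and an aggregate pair $(\tilde\xi^c,\tilde\beta^c)$. We put

$$\varphi_c(\xi,\beta)=\xi^\top D^c\xi+2\beta .$$

The direction, the stopping parameter and the aggregation of a label all use the same matrix.

**Algorithm.** The subgradient computed at the current iteration point is denoted by $\bar\xi$.

**Algorithm 3.1**

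*Data:* Choose $0<\varepsilon_L<\varepsilon_R<1/2$, $\gamma>0$ and a tolerance $\varepsilon\ge0$.

*Step 0 (Initialization).* Choose $x_1$, compute $f(x_1)$ and $\bar\xi\in\partial f(x_1)$, and set $k=1$.

*Step 1 (Start of a run).* Set $t=1$. For every label $c$, choose $D^c\in\mathcal D$ and set $(\tilde\xi^c,\tilde\beta^c)=(\bar\xi,0)$.

*Step 2 (Metric and direction).* Select a label $c$ and replace $D^c$ by a matrix in $\mathcal D$. Put
$$d_k=-D^c\tilde\xi^c,\qquad w_k=\varphi_c(\tilde\xi^c,\tilde\beta^c).$$
If $w_k\le\varepsilon$, stop.

*Step 3 (Auxiliary point).* Put $y=x_k+td_k$. Compute $f(y)$, $\xi\in\partial f(y)$ and the numbers (3).

*Step 4 (Serious step).* If
$$f(y)\le f(x_k)-\varepsilon_Ltw_k,\tag{4}$$
set $x_{k+1}=y$ and $\bar\xi=\xi$, increase $k$ by one and go to Step 1.

*Step 5 (Contraction step).* If the inequality
$$-\beta+d_k^\top\xi\ge-\varepsilon_Rw_k\tag{5}$$
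fails, halve $t$, set $(x_{k+1},d_{k+1},w_{k+1})=(x_k,d_k,w_k)$, increase $k$ by one and go to Step 3.

*Step 6 (Null step).* For every label $c'$, replace $(\tilde\xi^{c'},\tilde\beta^{c'})$ by a minimizer of $\varphi_{c'}$ over
$$\operatorname{conv}\{(\bar\xi,0),\ (\xi,\beta),\ (\tilde\xi^{c'},\tilde\beta^{c'})\}.$$
Set $x_{k+1}=x_k$, increase $k$ by one and go to Step 2.

Every iteration uses one evaluation. A *run* consists of the iterations that follow a visit to Step 1, up to and including the next serious step, if there is one. The iteration point is constant during a run.

The range $\varepsilon_R<1/2$ is narrower than in [15], but it contains the value $1/4$ used in the experiments there. We take $\gamma>0$ for convex functions as well.

**Variation of the metric.** Suppose that label $c$ is selected for the $(j+1)$st time in a run, where $j\ge1$, and that its matrix $D$ is replaced by $D'$. The *variation* $v_j^c$ is the smallest number $v\ge0$ such that

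$$
(\tilde\xi^c)^\top D'\tilde\xi^c\le e^{v}\,(\tilde\xi^c)^\top D\tilde\xi^c.\tag{6}
$$

Only increases at the aggregate are counted, and switching between labels costs nothing. The skipping rule of [15] makes $v_j^+=0$ for $j\ge2$. The metrics *obey the budget* $v=(v_j)$ if $v_j^c\le v_j$ for all $j$ and $c$ in every run.

**Matrix updating.** The following *cumulative rule* uses the diagonal least squares formula of [12, 15], with sums that accumulate as in [7].

Let $\mathcal C=\{+,-\}$. A null step gives the correction pair $s=y-x_k$, $u=\xi-\bar\xi$. Its class is $+$ if $\alpha\ge0$ and $-$ otherwise. For each class, we store the sums

$$b_i^\pm=\sum s_iu_i,\qquad Q_i^\pm=\sum s_i^2,\qquad i=1,\dots,n.$$

They extend over all pairs of that class in the current run, and over any finite set of earlier pairs chosen at the start of the run.

Let $B^+$ be the diagonal matrix whose entries are the projections of $b_i^+/Q_i^+$ onto $[1/\mu_{\max},1/\mu_{\min}]$, with $0/0=0$. Define $B^-$ in the same way from $b_i^-/Q_i^-$ and $[-1/\mu_{\min},-1/\mu_{\max}]$. Put

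$$D^+=(B^+)^{-1},\qquad D^-=p(B^+)^{-1}+(1-p)(B^-)^{-1},$$

where $p\in[0,1]$ is the smallest number for which all diagonal entries of $D^-$ are at least $\mu_{\min}$. Both matrices belong to $\mathcal D$.

At the start of a run we select the label $+$. After a null step we select the class of the new pair and recompute the matrix of that label. Storage and work per iteration are $O(n)$.

## 4. Global Convergence

Throughout, $f$ is locally Lipschitz continuous. We use two further assumptions.

**Assumption 1.** The function $f$ is one-sidedly semismooth at the point $\bar x$ under consideration.

**Assumption 2.** If a run contains infinitely many null steps, then some label $c$ that is selected infinitely often in it has $H(v^c)=\infty$.

*Remark 1.* Assumption 2 holds if the metrics obey a budget with infinite horizon. It is vacuous if there are infinitely many serious steps.

Lemmas 4.1 and 4.2 bound the directions and relate $w_k$ to stationarity. Lemma 4.3 limits the contraction steps, and Lemma 4.4 measures the gain from a null step. They are combined in Lemma 4.5, from which Theorem 4.6 follows. Lemmas 4.1, 4.2 and 4.4 are versions of standard estimates (cf. [22]).

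**Lemma 4.1.** *For every label and at all times,*
$$\|\tilde\xi^c\|^2\le\kappa\|\bar\xi\|^2,\qquad 2\tilde\beta^c\le\mu_{\max}\|\bar\xi\|^2.$$
*For every bounded set $X$ there are $\rho,L>0$ such that $\|d_k\|\le\rho$ whenever $x_k\in X$, and $f$ is $L$-Lipschitz on an open ball containing all points within distance $\rho$ of $X$.*

*Proof.* The aggregate pairs change only in Steps 1 and 6. After either step,
$$\mu_{\min}\|\tilde\xi^c\|^2+2\tilde\beta^c\le\varphi_c(\tilde\xi^c,\tilde\beta^c)\le\varphi_c(\bar\xi,0)\le\mu_{\max}\|\bar\xi\|^2.$$
This gives the first claim, and also $\|d_k\|\le\mu_{\max}\sqrt\kappa\,\|\bar\xi\|$. The rest follows because $f$ is Lipschitz on bounded sets. ∎

**Lemma 4.2.** *If $L$ bounds the norms of $\bar\xi$ and of the subgradients computed so far in the current run, then*
$$
\operatorname{dist}(0,\partial_rf(x_k))\le\sqrt{\frac{w_k}{\mu_{\min}}}+\frac{Lw_k}{\gamma r^2}\qquad\text{for all }r>0.\tag{7}
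$$
*If $\bar x$ is not stationary, then there is $\underline w>0$ such that $w_k\ge\underline w$ whenever $x_k$ lies in a suitable neighbourhood of $\bar x$.*

*Proof.* The selected pair $(\tilde\xi,\tilde\beta)$ is a convex combination of pairs $(\xi_i,\beta_i)$ with $\xi_i\in\partial f(y_i)$ and $\beta_i\ge\gamma\|y_i-x_k\|^2$. The indices with $\|y_i-x_k\|>r$ therefore have total weight at most $\tilde\beta/(\gamma r^2)\le w_k/(2\gamma r^2)$.

Replacing their subgradients by $\bar\xi$ gives an element of $\partial_rf(x_k)$ within distance $Lw_k/(\gamma r^2)$ of $\tilde\xi$. Since $\mu_{\min}\|\tilde\xi\|^2\le w_k$, we obtain (7).

If $\bar x$ is not stationary, upper semicontinuity gives $r>0$ with $\operatorname{dist}(0,\partial_{2r}f(\bar x))>0$. For $\|x_k-\bar x\|\le r$, this distance is a lower bound for the left side of (7). By Lemma 4.1, one constant $L$ serves for all such $k$. ∎

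**Lemma 4.3.** *Let Assumption 1 hold and let $\underline w>0$. There are $\bar t\in\{1,1/2,1/4,\dots\}$ and $r>0$ such that no contraction step occurs when $t=\bar t$, $\|x_k-\bar x\|\le r$ and $w_k\ge\underline w$.*

*Proof.* Take $\rho$ and $L$ from Lemma 4.1 for the closed unit ball around $\bar x$. Put $\theta=(\varepsilon_R-\varepsilon_L)\underline w/3$. By (1), we can choose $\bar t$ so small that $2L\bar t\rho+\gamma\bar t^2\rho^2\le\theta$ and
$$f(y)-f(\bar x)-\xi^\top(y-\bar x)\le\theta\bar t\qquad\text{whenever }\|y-\bar x\|\le2\bar t\rho,\ \xi\in\partial f(y).$$
Let $r=\min\{1,\ \bar t\rho,\ \theta\bar t/(2L)\}$.

For $y=x_k+\bar td_k$, we have $\beta\le\theta$ and $\|y-\bar x\|\le2\bar t\rho$. Hence
$$
\begin{aligned}
\bar t\,\xi^\top d_k&=\xi^\top(y-\bar x)-\xi^\top(x_k-\bar x)\\
&\ge f(y)-f(\bar x)-\theta\bar t-Lr\\
&\ge f(y)-f(x_k)-2\theta\bar t.
\end{aligned}
$$
If (4) fails, it follows that
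$$-\beta+\xi^\top d_k\ge-\varepsilon_Lw_k-3\theta\ge-\varepsilon_Rw_k,$$
which is (5). ∎

**Lemma 4.4.** *Let $L>0$ bound the norms of $\bar\xi$ and of all subgradients computed in a run, and put*
$$a=\frac{(1-2\varepsilon_R)^2}{16\mu_{\max}L^2}.$$
*In this run $aw_k\le1/8$. After a null step at iteration $k$, the new pair of the selected label satisfies $\varphi_c(\tilde\xi^c,\tilde\beta^c)\le w_k-aw_k^2$.*

*Proof.* Omit the label. We have $\|\tilde\xi\|\le L$, so Lemma 4.1 gives $w_k\le2\mu_{\max}L^2$. This proves the first claim.

By (5), $\xi^\top D\tilde\xi+\beta\le\varepsilon_Rw_k$. Also $\tilde\xi^\top D\tilde\xi+\tilde\beta\ge w_k/2$. For $\lambda\in[0,1]$, the value of $\varphi$ at $(1-\lambda)(\tilde\xi,\tilde\beta)+\lambda(\xi,\beta)$ is therefore
$$
\begin{aligned}
&w_k+2\lambda\big(\xi^\top D\tilde\xi+\beta-\tilde\xi^\top D\tilde\xi-\tilde\beta\big)+\lambda^2(\xi-\tilde\xi)^\top D(\xi-\tilde\xi)\\
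&\qquad\le w_k-(1-2\varepsilon_R)\lambda w_k+4\mu_{\max}L^2\lambda^2 .
\end{aligned}
$$
Take $\lambda=(1-2\varepsilon_R)w_k/(8\mu_{\max}L^2)$, which is at most $1/4$. ∎

**Lemma 4.5.** *Suppose that the algorithm does not stop, and let $\bar x$ be an accumulation point of $(x_k)$ satisfying Assumption 1. Suppose that $w_k\ge\underline w>0$ whenever $x_k$ lies in some neighbourhood of $\bar x$.*

*Then there is a last run, its iteration point is $\bar x$, and it contains infinitely many null steps. Every label $c$ selected infinitely often in it satisfies*
$$
H(v^c)\le\frac{e}{a\,\underline w},\tag{8}
$$
*where $a$ is the constant of Lemma 4.4 for this run.*

*Proof.* Take $\bar t$ and $r$ from Lemma 4.3. Decrease $r$ so that $w_k\ge\underline w$ whenever $\|x_k-\bar x\|\le r$. In a run whose iteration point lies in this ball, $t$ starts at one and cannot be halved from $\bar t$. Hence $t\ge\bar t$ throughout the run. If the run ends, its serious step decreases $f$ by at least $\varepsilon_L\bar t\,\underline w$.

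The sequence $(f(x_k))$ is nonincreasing and converges to $f(\bar x)$, so only finitely many runs can end in this way. Since $\bar x$ is an accumulation point, some run in the ball is infinite, and its iteration point is $\bar x$. It has finitely many contraction steps and thus infinitely many null steps. Its subgradients are bounded by Lemma 4.1.

Let $c$ be selected infinitely often, and let $\omega_j$ be the value of $w_k$ at its $j$th selection. After finitely many contractions, that selection leads to a null step, and Lemma 4.4 applies. Null steps of other labels leave $D^c$ unchanged and do not increase $\varphi_c(\tilde\xi^c,\tilde\beta^c)$. Thus (6) gives
$$\omega_{j+1}\le e^{v_j^c}(\omega_j-a\omega_j^2),$$
and consequently
$$\frac1{\omega_{j+1}}\ge e^{-v_j^c}\Big(\frac1{\omega_j}+a\Big).$$

Suppose that $v^c_{j+1}+\dots+v^c_{j+T-1}\le1$. Applying the last inequality $T-1$ times and using $1/\omega_{j+1}\ge a$, we get
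$$\frac1{\underline w}\ge\frac1{\omega_{j+T}}\ge\frac1e\Big(\frac1{\omega_{j+1}}+(T-1)a\Big)\ge\frac{aT}e .$$
Taking the supremum over $T$ proves (8). ∎

**Theorem 4.6.** *Let $f$ be locally Lipschitz continuous.*

*(i) Let $\varepsilon=0$. If Algorithm 3.1 stops, its last point is stationary. If it does not stop and Assumption 2 holds, then every accumulation point of $(x_k)$ at which $f$ is one-sidedly semismooth is stationary.*

*(ii) Suppose that the level set $\{x\mid f(x)\le f(x_1)\}$ is bounded and that $f$ is one-sidedly semismooth at each of its points. Let $L$ bound the norms of the computed subgradients, and let the metrics obey a budget with horizon $H\le\infty$. Then the algorithm stops after finitely many iterations whenever $\varepsilon>0$ and*
$$
\varepsilon\ge\frac{44\,\mu_{\max}L^2}{(1-2\varepsilon_R)^2H}.\tag{9}
$$

*Proof.* (i) By Lemma 4.2, $w_k=0$ is impossible at a nonstationary point. If $\bar x$ is a nonstationary accumulation point satisfying Assumption 1, then Lemma 4.2 supplies the number $\underline w$ required in Lemma 4.5. Inequality (8) then contradicts Assumption 2.

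(ii) If the algorithm does not stop, then $w_k>\varepsilon$ for all $k$, and $(x_k)$ has an accumulation point in the level set. Lemma 4.5 with $\underline w=\varepsilon$ gives
$$H\le H(v^c)\le\frac{16e\,\mu_{\max}L^2}{(1-2\varepsilon_R)^2\varepsilon}$$
for some label $c$. This contradicts (9), since $16e<44$. ∎

We now show that the cumulative rule needs no control of its variation.

**Proposition 4.7.** *The cumulative rule satisfies Assumption 2. Hence, with this rule and $\varepsilon=0$, every accumulation point is stationary for every semismooth $f$.*

*Proof.* Consider a run with infinitely many null steps. Its correction pairs are bounded by Lemma 4.1. We claim that, in a class that receives infinitely many pairs, the change of $B^\pm$ caused by one pair tends to zero.

Fix the class and a coordinate, and omit them from the notation. If $Q$ remains zero, the entry is constant. Otherwise $Q$ is eventually bounded away from zero. A new pair changes the ratio $z=b/Q$ to
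$$z'=\vartheta z+\frac{su}{Q+s^2},\qquad \vartheta=\frac{Q}{Q+s^2}.$$

Let $\Pi$ be the projection that defines the entry. If $|\vartheta z|\ge1/\mu_{\min}$, then $\Pi(\vartheta z)=\Pi(z)$. Otherwise,
$$|z-\vartheta z|=\frac{s^2}{Q}\,|\vartheta z|\le\frac{s^2}{Q\mu_{\min}}.$$
Since $\Pi$ is nonexpansive, in both cases
$$|\Pi(z')-\Pi(z)|\le\frac{|s|}{Q}\Big(|u|+\frac{|s|}{\mu_{\min}}\Big).$$
Either $Q\to\infty$, or $\sum s^2<\infty$ and $s\to0$. In both cases the right side tends to zero, which proves the claim.

Suppose that $+$ is selected infinitely often. Exactly one pair is added to its class between two selections, so successive matrices $D^+$ differ by $o(1)$. As they belong to $\mathcal D$, we get $v_j^+\to0$.

Otherwise $B^+$ is eventually constant, and every later null step adds one pair to the class $-$. With $E=(B^-)^{-1}$, we have
$$p=\max_i\frac{\mu_{\min}-E_{ii}}{D^+_{ii}-E_{ii}},$$
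and the denominators are at least $2\mu_{\min}$. Thus $D^-$ is a Lipschitz function of $B^-$, and $v_j^-\to0$. In either case one horizon is infinite. ∎

## 5. Counterexamples and Sharpness

We first explain why the SMDB had to be modified, and then show that the condition on the horizon cannot be weakened.

**The concave direction of the SMDB.** Step 10 of [15, Algorithm 3.1] uses the smallest $p$ for which a convex combination of a positive and a negative definite matrix is positive definite. The infimum is not attained, so some small margin must be chosen. The direction uses this combination, while $w_k$ and the aggregation use $D^+$.

*Example 5.1.* Let $n=1$. Take the parameters of [15, Section 5], namely $\varepsilon_L=\gamma=10^{-4}$, $\varepsilon_R=1/4$, $\mu_{\min}=10^{-10}$ and $\mu_{\max}=1$. Suppose that the combination in Step 10 always lies in $(0,10^{-4}]$. This includes the margin $\mu_{\min}$.

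Let $f$ be a $C^\infty$ function with bounded level sets such that
$$f(x)=-x-x^2\ \text{ for }|x|\le10^{-2},\qquad f(1)=0.1,\qquad f'(1)=0.$$
Start the SMDB at $x_1=0$ with $D^+=1$. The first auxiliary point is $1$, with $\alpha=-0.1$ and $\beta=0.1$. This is a concave null step. The aggregation minimizes $(1-\lambda)^2+0.2\lambda$ and gives
$$(\tilde\xi,\tilde\beta)=(-0.1,\ 0.09),\qquad w=0.19 .$$

The next direction satisfies $0<d\le10^{-5}$. Since $f(d)=-d-d^2>-\varepsilon_Lw$, there is no serious step. We have $\alpha=-d^2$ and $\beta=d^2$, and (5) holds. So this is another concave null step, and $D^+$ remains $1$.

In the aggregation, moving weight from the new pair $(-1-2d,d^2)$ to $(-1,0)$ lowers the objective. The remaining combinations lie on the segment already minimized over. Hence the aggregate is unchanged, and the same argument applies to all later iterations.

Thus $x_k=0$ for all $k$, although $f'(0)=-1$. Theorem 4.8 of [15] therefore fails for this implementation of Step 10. The argument invoked in its Lemma 4.7 needs $d_k=-D_k^+\tilde\xi_k$, which does not hold for concave directions.

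**Methods with a bounded bundle.** The lower bound applies to every aggregation rule of the following kind.

*Definition 5.2.* An *$M$-vector bundle method* starts at a point $x$ with a subgradient $\xi_1$ and with $\mathcal B_0=\emptyset$. As long as it remains at $x$, its $k$th round is as follows.

1. It receives a matrix $D_k\in\mathcal D$.
2. It chooses a set $\mathcal B_k\subset\operatorname{conv}(\mathcal B_{k-1}\cup\{\xi_k\})$ of at most $M$ vectors, and a vector $g_k\in\operatorname{conv}\mathcal B_k$.
3. It evaluates $f$ and a subgradient at finitely many points $x-tD_kg_k$ with $t\in(0,1]$.
4. It may move to one of these points if the value there is smaller than $f(x)$. Otherwise it takes one of the new subgradients as $\xi_{k+1}$.

The choices in items 2–4 are arbitrary. Variable metric and proximal bundle methods with subgradient selection or aggregation have this form. Algorithm 3.1 has it with $M=|\mathcal C|+1$ when contraction steps are merged with the step that follows them.

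The construction below combines two classical ideas. A polytope with few vertices is thin in most directions (cf. [1]), and a maximum over blocks reveals one block per evaluation [18].

**Theorem 5.3.** *Let $\kappa>1$, and let $v$ be a budget with finite horizon $H$. Put*
$$\eta=\min\Big\{\frac13,\ \frac{\kappa-1}{\kappa+1}\Big\},\qquad \delta^2=\min\Big\{1,\ \frac{\kappa\eta^2}{48H}\Big\},\quad\delta>0.$$
*Let $M\ge1$, $R\ge2\mu_{\max}$ and $n\ge1024\,\eta^{-4}H\ln(2M)$. There are a convex, polyhedral, $2$-Lipschitz function $f$ on $\mathbb R^n$ with bounded level sets, and a subgradient oracle for it, with the following properties.*

*(i) Every element of $\partial_Rf(0)$ has first coordinate $\delta$.*

*(ii) For every $M$-vector bundle method started at $0$, one can supply diagonal matrices $D_k\in\mathcal D$ with*
$$\max_i|\ln(D_{k+1})_{ii}-\ln(D_k)_{ii}|\le v_k\tag{10}$$
*such that the method never leaves $0$ and $\|g_k\|\ge\delta$ for all $k$. The matrix $D_{k+1}$ depends only on $\xi_1$ and $\mathcal B_1,\dots,\mathcal B_k$.*

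*Proof.* **The function.** Put
$$N=4H,\qquad\sigma=\frac\eta2,\qquad\tau=\frac{\eta^2}8,\qquad q=\Big\lfloor\frac{2\ln M}{\tau^2}\Big\rfloor+1 .$$
The hypothesis on $n$ gives $n\ge1+N+2qN$. Divide the coordinates into a first coordinate, $N$ further coordinates, and $N$ blocks of size $2q$. In any remaining coordinates, the vectors below have entry zero and the metrics have entry $\mu_{\min}$. We omit these coordinates.

For $s\in[-1,1]^q$, write $\hat s=(s,-s)/\sqrt{2q}$, and let $\hat e=(1,\dots,1)/\sqrt{2q}\in\mathbb R^{2q}$. If $s$ is a sign vector and $S=\operatorname{diag}(s,-s)$, then $\hat e$ and $\hat s$ are orthonormal, $S\hat e=\hat s$ and $S\hat s=\hat e$.

For $1\le i\le N$ and $s\in\{-1,1\}^q$, define
$$A(i,s)=\Big(\delta,\ \ \sqrt\tau\,\big(e_i-\tfrac1N\mathbf 1\big),\ \ 0,\dots,0,\ \sigma\hat e+\hat s,\ 0,\dots,0\Big),$$
where $e_i$ is the $i$th unit vector of $\mathbb R^N$ and $\sigma\hat e+\hat s$ occupies block $i$. These vectors have norm less than $\sqrt3$. Let
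$$h(x)=\max_{i,s}A(i,s)^\top x,\qquad f(x)=\max\{h(x),\ \|x\|_\infty-3R\}.$$
The function $f$ is convex, polyhedral and $2$-Lipschitz, and its level sets are bounded.

For $\|x\|\le R$ we have $h(x)>-2R\ge\|x\|_\infty-3R$. Thus $f=h$ near this ball, which proves (i). In the ball, the oracle returns the first maximizing vector $A(i,s)$ in a fixed order.

By induction, all stored vectors lie in the convex hull $K$ of the vectors $A(i,s)$. Indeed, $g_k\in K$ implies $\|D_kg_k\|\le\sqrt3\mu_{\max}<R$, so the auxiliary points lie in the ball. In particular, $\|g_k\|\ge\delta$.

**Hidden sign vectors.** Every $g\in K$ has the form
$$g=\Big(\delta,\ \sqrt\tau\,\big(\pi-\tfrac1N\mathbf 1\big),\ g^1,\dots,g^N\Big),\qquad g^i=\pi_i(\sigma\hat e+\hat u_i),$$
where $\pi$ is a probability vector and $u_i\in[-1,1]^q$. Note that $\pi_i=\hat e^\top g^i/\sigma$ is linear in $g$. We say that $(i,s)$ is *hidden from* $g$ if
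$$\hat s^\top g^i\ge-\tau\pi_i .$$
This property is preserved by convex combinations. It holds for $g=A(i',s')$ whenever $i'\ne i$, because both sides are then zero.

For any block $i$ and any $M$ vectors of $K$, some $(i,s)$ is hidden from all of them. To see this, choose the sign vector $s$ uniformly at random. We have $\hat s^\top\hat u_i=s^\top u_i/q$. By Hoeffding's inequality [13], this is less than $-\tau$ with probability at most $e^{-q\tau^2/2}<1/M$. A union bound gives the claim.

**One hidden sign vector prevents descent.** Put $\nu=\mu_{\max}/(1+\eta)$. We use the matrices
$$D=\operatorname{diag}(\mu_{\min},\ \nu I_N,\ D^1,\dots,D^N),$$
where the blocks $D^i$ are diagonal with entries in $[\nu(1-\eta),\nu(1+\eta)]$. By the choice of $\eta$, they belong to $\mathcal D$.

Suppose that $D^i=\nu(I+\eta S)$ and that $(i,s)$ is hidden from $g$. Since
$$(I+\eta S)(\sigma\hat e-\hat s)=-(\eta-\sigma)\hat e-(1-\eta\sigma)\hat s$$
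and $(\eta-\sigma)\sigma=2\tau$, we obtain
$$
\begin{aligned}
h(-Dg)&\ge-A(i,-s)^\top Dg\\
&=-\mu_{\min}\delta^2-\nu\tau\Big(\pi_i-\frac1N\Big)+\nu\big(2\tau\pi_i+(1-\eta\sigma)\hat s^\top g^i\big)\\
&\ge\frac{\nu\tau}N-\mu_{\min}\delta^2>0 .
\end{aligned}\tag{11}
$$
The last inequality holds because $\nu\tau/N\ge3\mu_{\max}\eta^2/(128H)$ and $\mu_{\min}\delta^2\le\mu_{\max}\eta^2/(48H)$. Thus $f(-tDg)>0=f(0)$ for all $t\in(0,1]$.

**The metrics.** Divide the blocks into groups $0$ and $1$, each containing $2H$ blocks. Phase $\ell=0,1,\dots$ consists of the rounds $\ell H+1,\dots,(\ell+1)H$. Group $\ell\bmod2$ is the *guard* in this phase.

In $D_1$, give each block $i$ of group $0$ the value $\nu(I+\eta S_i)$, where $(i,s_i)$ is hidden from $\xi_1$. Give the other blocks the value $\nu I$.

In phase $\ell$, proceed as follows once $\mathcal B_{\ell H+1}$ is known. For each block $i$ outside the guard, choose $(i,s_i)$ hidden from all of $\mathcal B_{\ell H+1}$. Move $D^i$ to $\nu(I+\eta S_i)$ during the $H$ changes
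$$D_k\to D_{k+1},\qquad k=\ell H+1,\dots,(\ell+1)H.$$
The guard is left unchanged during these changes.

The logarithm of an entry has to move by at most $\ln\frac{1+\eta}{1-\eta}\le\ln2$, and the $H$ available budgets add up to more than one. Dividing the movement in proportion to the budgets therefore gives (10). The entries remain in the required interval.

Now consider any round $k$. Every block $i$ of its guard equals $\nu(I+\eta S_i)$. The sign vectors $s_i$ were chosen to be hidden from a bundle after which at most $2H-1$ new subgradients have arrived. Each new subgradient is a vector $A(i',s')$ and so involves only one block.

Hence some block $i$ of the guard has not been involved, and $(i,s_i)$ is hidden from all of $\operatorname{conv}\mathcal B_k$. By (11), no auxiliary point of round $k$ decreases $f$. ∎

For a deterministic method, the matrices in Theorem 5.3 form a fixed sequence. For a randomized method, they depend on the realized bundles.

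**Consequences.** Inequality (10) implies (6) with $v=v_k$. On the function just constructed, Algorithm 3.1 makes only finitely many contractions in each round, because $d^\top\xi=h(d)>0$ and $\beta=\gamma t^2\|d\|^2$. So Theorem 5.3 applies to it with a single label. Together with Theorem 4.6, this gives the following characterization.

**Corollary 5.4.** *Let $\mu_{\min}<\mu_{\max}$ and $\varepsilon=0$, and fix a budget $v$. The following are equivalent.*

*(i) $H(v)=\infty$.*

*(ii) Algorithm 3.1 has only stationary accumulation points, for every $n$, every semismooth $f$ with bounded level sets, and all diagonal metrics obeying $v$.*

*If $H(v)<\infty$, then in all sufficiently large dimensions convergence fails in the worst case for every $M(n)$-vector bundle method with $\ln M(n)=o(n)$.*

The bound (9) is sharp as well. If $H\ge\kappa\ge2$, then $\eta=1/3$, and in Theorem 5.3
$$w_k\ge\mu_{\min}\delta^2=\frac{\mu_{\max}}{432H}\qquad\text{for all }k.$$
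For fixed $\varepsilon_R$, this agrees with (9) up to a constant factor.

Finally, we determine the order of the bundle size that unrestricted metrics require.

**Corollary 5.5.** *Fix $\kappa\ge2$ and $0<\varepsilon<\mu_{\min}/216$. Consider convex $2$-Lipschitz functions with bounded level sets, and let an arbitrary diagonal matrix in $\mathcal D$ be prescribed in every round.*

*(i) If $\ln(2M)\le n/82944$, then every $M$-vector bundle method can be forced to have $g_k^\top D_kg_k>\varepsilon$ for all $k$.*

*(ii) There is an integer $J$, independent of $n$, such that Algorithm 3.1 with $J^n$ labels always reaches $w_k\le\varepsilon$.*

*Proof.* For (i), apply Theorem 5.3 with $v_j=2$. Then $H=1$, $\eta=1/3$ and $\delta^2\ge1/216$.

For (ii), put $\zeta=(1-2\varepsilon_R)^2\varepsilon/(176\mu_{\max})$. Divide $[\ln\mu_{\min},\ln\mu_{\max}]$ into $J=\lceil\zeta^{-1}\ln\kappa\rceil$ intervals of length at most $\zeta$. Label each prescribed matrix by the $n$ intervals containing the logarithms of its diagonal entries. Then $v_j^c\le\zeta$ for all $j$ and $c$. This budget has horizon greater than $1/\zeta$, so (9) holds with $L=2$. ∎

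## 6. Conclusions

For metrics with eigenvalues in a fixed nondegenerate interval, a bound on their changes at null steps guarantees convergence in all dimensions exactly when its horizon is infinite. Algorithm 3.1 attains this limit with one aggregate per metric, and it needs semismoothness only at the accumulation point and only from one side. No bundle method of subexponential size, in the sense of Definition 5.2, can do with a weaker bound.

The cumulative rule meets the condition automatically, so both the convex and the concave metric can be updated throughout a run with $O(n)$ storage.

The results are theoretical, and we report no numerical experiments. The lower bound uses adversarial metrics and large dimensions. It does not decide whether a particular limited memory update, such as that of [15] with skipping removed, can cause failure once the concave direction is repaired.
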